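# Limits of the effectiveness and robustness of multilevel SIF preconditioning for the Poisson model problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Structured incomplete factorization (SIF) builds a multilevel preconditioner by scaling off-diagonal blocks and truncating them to rank $r$. Xin, Xia, Cauley, and Balakrishnan analyzed it for the 2D and 3D discrete Laplacians partitioned into whole mesh slices. We determine how much any other choice of blocks can gain on such a partition. For $N$ points per direction and a balanced tree with $w$ slices per leaf, we find, up to absolute constants, the smallest condition number attainable by a symmetric positive definite preconditioner whose sibling blocks have rank at most $r$. In 2D it equals $(16/(9\pi^2)+o(1))N^2/(wr^2L^2)$ as $L=\log_2(2+N/(rw))\to\infty$. The sharp constant is also found in 3D. SIF exceeds the optimum by a squared logarithm in 2D and a single logarithm in 3D. We then show that the unconditional robustness of SIF depends on the partition. For every odd $r$ and sufficiently fine meshes, SIF breaks down on the unmodified 5-point Laplacian under certain nearly balanced partitions that split mesh lines. These include repeated halving of the index set on suitable long rectangular meshes.

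## 1. INTRODUCTION

A common way to precondition a symmetric positive definite (SPD) matrix is to partition it with a binary tree and give the block between any two siblings a small rank $r$. The result is a hierarchically off-diagonal low-rank (HODLR) matrix. The tree and the rank fix the storage, so it is natural to ask how small the condition number can be made once they are given.

Structured incomplete factorization (SIF) [10], which grew out of [9], chooses each block by a truncated SVD after scaling with the approximate diagonal blocks. For a single $2\times2$ partition with exact diagonal blocks, this choice minimizes the condition number [1]. For several levels, upper bounds on the condition number are given in [1, 8, 10]. Variants that always preserve positive definiteness include eSIF [8] and the methods of [12].

The closest work to ours is [11], which studies SIF for the 2D and 3D discrete Laplacians under the assumption that no mesh slice is split. It gives the spectrum after 1-level preconditioning and the explicit multilevel preconditioner. It also proves that the multilevel scheme never breaks down, whatever the rank. Multilevel effectiveness is examined there only numerically, and faster decay of the scaled singular values is proposed as a route to better preconditioners.

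In this work, we determine how far these results can be improved. The main contributions are as follows.

1. For partitions into whole slices, we prove a lower bound for every SPD preconditioner in terms of the ranks of its off-diagonal block rows (Theorem 3.1). The diagonal blocks and the method of construction are arbitrary. For fixed rank and leaf width, the bound is nearly the square of what any single cut gives.

2. For balanced partitions of square and cubic meshes into whole slices, we construct a matching preconditioner. This gives the order of the optimal HODLR condition number for all ranks and leaf widths, and its sharp asymptotic constant (Theorem 3.3). The gain over SIF is of order $L^2$ in 2D and $L$ in 3D, where $L$ is the effective depth defined in (4). The construction also improves asymptotically on eSIF.

3. We show that the assumption on the partition cannot be dropped from the robustness theorem of [11]. For every odd rank and sufficiently fine meshes, SIF breaks down on the naturally ordered 5-point Laplacian for certain partitions with leaves of about one and a half mesh lines (Theorem 4.1 and Corollary 4.1).

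The lower bound extends the sign-change argument behind the optimality of Jacobi and block Jacobi scaling for 2-cyclic matrices [2, 4], which is the case of rank zero. It is related in spirit to approximation conditions in two-grid theory [3]. The construction borrows the idea of subdomain averages [7] and a cyclic allocation like that in [6]. Our lower bounds concern condition numbers on slice partitions. They make no claim about other orderings or about iteration counts.

Section 2 computes the condition number of multilevel SIF. Section 3 determines the optimum, and Section 4 gives the breakdown example. The following notation is used.

- $\kappa(A,P)$ is the ratio of the extreme eigenvalues of $P^{-1}A$, and $\|\cdot\|$ is the 2-norm.
- $A\preceq P$ means that $P-A$ is positive semidefinite.
- $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Also, $a\sim b$ means $a/b\to1$.
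- $e_i$ is a coordinate vector and $\mathbf 1$ is the vector of ones.
- Leaves have height $0$, so a node of height $t$ in a complete binary tree has $2^t$ leaves.

## 2. SPECTRAL ANALYSIS FOR MULTILEVEL SIF PRECONDITIONING

### 2.1. Review of SIF preconditioning and the model problems

The SIF scheme keeps the leaf blocks of $A$. Suppose two siblings have SPD approximations $\tilde A_{\mathbf i},\tilde A_{\mathbf j}$. Their parent is approximated by

$$
\begin{pmatrix}\tilde A_{\mathbf i}&\tilde A_{\mathbf i}^{1/2}C_r\tilde A_{\mathbf j}^{1/2}\\ \tilde A_{\mathbf j}^{1/2}C_r^T\tilde A_{\mathbf i}^{1/2}&\tilde A_{\mathbf j}\end{pmatrix},
\qquad C=\tilde A_{\mathbf i}^{-1/2}A_{\mathbf{ij}}\tilde A_{\mathbf j}^{-1/2},\tag{1}
$$

where $C_r$ is a rank-$r$ truncated SVD of $C$ and $r\ge1$. Scaling by Cholesky or ULV factors gives the same matrix. The scheme *breaks down* if (1) is not positive definite, that is, if $\|C\|\ge1$.

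The model matrix in dimension $d\in\{2,3\}$ is the Dirichlet finite difference Laplacian $A=\operatorname{tridiag}(-I,T,-I)$. It has $M$ diagonal blocks, one for each slice of $\mathcal N=N^{d-1}$ points. Let $q_1,\dots,q_{\mathcal N}$ be orthonormal eigenvectors of $T$ with eigenvalues $2+\mu_j$, where $0<\mu_1\le\dots\le\mu_{\mathcal N}<8$. Then

$$
A=\sum_j A_{\mu_j}\otimes q_jq_j^T,\qquad v^TA_\mu v=E(v)+\mu\|v\|^2,\qquad E(v)=\sum_{x=0}^{M}(v_{x+1}-v_x)^2,
$$

for $v\in\mathbb R^M$ with $v_0=v_{M+1}=0$. We call the $j$th summand *mode* $j$. The smallest eigenvalue of $A_\mu$ is $\mu+\omega_M$, where $\omega_M=4\sin^2\frac{\pi}{2(M+1)}$.

Put $\alpha=2/(d-1)$ and $\bar\mu_J=(\mu_1+\dots+\mu_J)/J$. The $\mu_j$ are the sums of $d-1$ numbers of the form $4\sin^2\frac{k\pi}{2(N+1)}$, $1\le k\le N$. Counting lattice points in an interval or a quarter disk gives

$$
\mu_j\asymp j^\alpha/N^2,\qquad 1\le j\le\mathcal N,\tag{2}
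$$

and, with $a_2=\pi^2$ and $a_3=4\pi$,

$$
\mu_J\sim a_dJ^\alpha/N^2,\qquad \bar\mu_J\sim\frac{\mu_J}{\alpha+1}\qquad\text{as } J\to\infty,\ J/\mathcal N\to0.\tag{3}
$$

A partition into whole slices is given by a nonempty set $\mathcal C$ of *cuts*, where cut $c$ separates slices $c$ and $c+1$. In the *balanced setting*, $M=N=2^lw$ with $l\ge1$, the tree is complete with $w$ slices per leaf, and $1\le r<\mathcal N$. We then write

$$
\xi=\frac{N}{r^{1/(d-1)}},\qquad L=\log_2\Big(2+\frac{\xi}{w}\Big).\tag{4}
$$

By (2), $\xi\asymp\mu_{r+1}^{-1/2}$, which is the decay length of the first discarded mode. Thus $L$ roughly counts the levels below that length. In Sections 2 and 3, asymptotic statements refer to $L\to\infty$ and are uniform in the other parameters.

### 2.2. Condition number of multilevel SIF preconditioning

Both the SIF condition number and the general lower bound are expressed by

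$$
\beta(\mu)=\max_{v\ne0}\frac{4\sum_{c\in\mathcal C}v_cv_{c+1}}{v^TA_\mu v}.\tag{5}
$$

This function decreases with $\mu$. Taking absolute values shows that the maximum is attained at a nonnegative vector.

Let $\mathcal I$ be an interval of $h$ indices. Write $\|v\|_{\mathcal I}^2$ and $E_{\mathcal I}(v)$ for the parts of $\|v\|^2$ and $E(v)$ inside $\mathcal I$. Comparing $v_x$ with an entry of smallest modulus in $\mathcal I$ gives

$$
v_x^2\le(1+\epsilon)h^{-1}\|v\|_{\mathcal I}^2+(1+\epsilon^{-1})hE_{\mathcal I}(v),\qquad x\in\mathcal I,\ \epsilon>0.\tag{6}
$$

**Lemma 2.1.** *Suppose there are $s=2^t\ge2$ leaves of $w$ slices each, so that $M=sw$. For $0<\mu\le8$, $\epsilon>0$, and any integer $1\le h\le w$,*

$$
\max\Big\{1-\frac{15}{s},\frac1{16}\Big\}\frac{4}{w(\mu+\omega_M)}\le\beta(\mu)\le\frac{4(1+\epsilon)}{h(\mu+\omega_M)}+4(1+\epsilon^{-1})h.\tag{7}
$$

*Moreover,*

$$
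\beta(\mu)\gtrsim\min\{M,\mu^{-1/2}\}.\tag{8}
$$

*Proof.* For the upper bound, use $4v_cv_{c+1}\le2v_c^2+2v_{c+1}^2$ and apply (6) to the first $h$ and the last $h$ indices of each leaf.

For the lower bound in (7), take $v_x=\sin\frac{\pi x}{M+1}$, so that $\|v\|^2=(M+1)/2$. If $x$ lies in the leaf ending at cut $c$, then $|v_x^2-v_cv_{c+1}|\le2\pi/s$. Hence

$$
w\sum_cv_cv_{c+1}\ge\|v\|^2-2\pi M/s-w\ge(1-15/s)\|v\|^2.
$$

The middle cut alone gives $w\sum_cv_cv_{c+1}\ge3w/4\ge\|v\|^2/s$. One of $1-15/s$ and $1/s$ is at least $1/16$.

For (8), let $c=M/2$ and $h'=\min\{M/2,\lceil\mu^{-1/2}\rceil\}$. Take $v_{c-i}=v_{c+1+i}=\max\{0,1-i/h'\}$ for $i\ge0$. The numerator in (5) is at least $4$, and the denominator is at most $2/h'+2h'\mu\lesssim1/h'$. ∎

By [11, Corollary 3.4], multilevel SIF replaces the block $-I$ at every cut by $-\sum_{j\le r}q_jq_j^T$ and changes nothing else. As in [11], the same modes are kept at all cuts when eigenvalues are repeated. Let $\kappa_{\rm SIF}$ be the resulting condition number.

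**Theorem 2.1.** *In the balanced setting,*

$$
\kappa_{\rm SIF}=1+\beta(\mu_{r+1})\asymp\xi+\frac{\xi^2}{w}.
$$

*As $L\to\infty$, we have $\kappa_{\rm SIF}\sim4/\big(w(\mu_{r+1}+\omega_N)\big)$.*

*Proof.* The preconditioner is exact in modes $j\le r$. In each other mode it is the block diagonal part $D_\mu$ of $A_\mu$, with $\mu=\mu_j$. Changing the sign on every second leaf fixes $D_\mu$ and negates $D_\mu-A_\mu$. Thus the extreme eigenvalues of $D_\mu^{-1}A_\mu$ have the form $1\pm\sigma$, and

$$
\frac{1+\sigma}{1-\sigma}=1+2\max_{v\neq0}\frac{v^T(D_\mu-A_\mu)v}{v^TA_\mu v}=1+\beta(\mu).
$$

The intervals $[1-\sigma,1+\sigma]$ are nested, and the largest belongs to mode $r+1$. The order follows from (7) and (8) with $h=\min\{w,\lfloor\xi\rfloor\}$ and $\epsilon=1$. The asymptotic formula follows from (7) with $h=w$ and $\epsilon=w/\xi$, since $s\ge\xi/w\to\infty$. ∎

**Remark 1.** In 2D with fixed $r$, the growth is of order $N$ for one level and $N^2$ for fixed leaf width. This differs from two items in the preprint version of [11]. Its formula (38) has a square root that does not follow from the preceding line. Also, for $N=64$, $l=5$, and $r=2$, the sine vector in (5) gives $\kappa_{\rm SIF}>86$, which exceeds the entry in its Table I.

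**Remark 2.** The eSIF scheme [8] also has condition number $\gtrsim\xi^2/w$ in the balanced setting. An eSIF step keeps $A_{\mathbf{ij}}$ and adds $\tilde A_{\mathbf j}^{1/2}(C^TC-C_r^TC_r)\tilde A_{\mathbf j}^{1/2}$ to $\tilde A_{\mathbf j}$. These additions only lower the singular values of the discarded modes, so modes $j\le r$ remain exact by induction. Every other mode receives a term $g\,e_{c+1}e_{c+1}^T$ at each cut. Here $g$ is the last diagonal entry of the inverse of the left child's matrix in that mode. That matrix dominates the exact one, so $g\le1$. Its diagonal entries are therefore at most $11$, so $g\ge1/11$. The sine vector in mode $r+1$ now gives the claim.

## 3. OPTIMAL EFFECTIVENESS FOR THE 2D AND 3D MODEL PROBLEMS

In the balanced setting, let $\mathcal H_r$ be the set of SPD matrices whose block between any two siblings has rank at most $r$. The leaf blocks are unrestricted. Define

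$$
\kappa_{\rm opt}=\inf_{P\in\mathcal H_r}\kappa(A,P),\qquad c_d=\frac{4}{a_d(1+1/\alpha)^\alpha},
$$

so that $c_2=16/(9\pi^2)$ and $c_3=1/(2\pi)$.

### 3.1. A lower bound from the ranks of block rows

If a block row of $P$ has low off-diagonal rank, then $P$ does not detect most sign changes on that block, while $A$ does. The undetected subspace may vary from block to block. A trace identity removes this dependence.

**Theorem 3.1.** *Let the model matrix $A$ be partitioned into blocks of whole slices by any set of cuts $\mathcal C$. Let $P$ be SPD, and suppose each block row of $P$, with its diagonal block removed, has rank at most $\rho$. Then*

$$
\kappa(A,P)\ge1+\Big(1-\frac\rho J\Big)\beta(\bar\mu_J),\qquad \rho<J\le\mathcal N.\tag{9}
$$

*Proof.* Scale $P$ so that $A\preceq P\preceq\kappa A$, where $\kappa=\kappa(A,P)$. Let $v\ge0$ attain $\beta(\bar\mu_J)$, and put $U=v\otimes(q_1\ \cdots\ q_J)$, with block rows $U_i$. Then

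$$
\operatorname{tr}U^TAU=J\,v^TA_{\bar\mu_J}v.
$$

Let $\Pi_i$ be the orthogonal projector onto

$$
\{f\in\mathbb R^J:\ P_{i'i}U_if=0\text{ for all }i'\ne i\}.
$$

Its rank $k_i$ is at least $J-\rho$. Define $U'$ and $U''$ by

$$
U_i'=(-1)^iU_i\Pi_i,\qquad U_i''=U_i(I-\Pi_i).
$$

For a symmetric matrix $B$, put

$$
\delta(B)=\operatorname{tr}U'^TBU'+\operatorname{tr}U''^TBU''-\operatorname{tr}U^TBU.
$$

The diagonal blocks of $B$ contribute nothing to $\delta(B)$, since $\Pi_i^2+(I-\Pi_i)^2=I$. The off-diagonal blocks of $P$ contribute nothing either, since $P_{i'i}U_i\Pi_i=0$ for $i'\ne i$ and $P$ is symmetric. Hence $\delta(P)=0$.

If cut $c$ separates blocks $i$ and $i+1$, then $U_i^TA_{i,i+1}U_{i+1}=-v_cv_{c+1}I_J$. This pair of blocks contributes

$$
-2v_cv_{c+1}\operatorname{tr}\big(-\Pi_i\Pi_{i+1}+(I-\Pi_i)(I-\Pi_{i+1})-I\big)=2v_cv_{c+1}(k_i+k_{i+1})
$$

to $\delta(A)$. Therefore $\delta(A)\ge4(J-\rho)\sum_cv_cv_{c+1}$. Finally,

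$$
\kappa\operatorname{tr}U^TAU\ge\operatorname{tr}U^TPU=\operatorname{tr}U'^TPU'+\operatorname{tr}U''^TPU''\ge\operatorname{tr}U^TAU+\delta(A).
$$

Division by $\operatorname{tr}U^TAU$ gives (9). ∎

**Corollary 3.1.** *In the balanced setting, let $P$ be SPD. If the off-diagonal leaf block rows of $P$, or those of $P^{-1}$, have rank at most $\rho$, where $\rho\ge1$, then*

$$
\kappa(A,P)\gtrsim\frac{N^2}{w\rho^\alpha}.
$$

*Proof.* By the $2\times2$ block inverse formula, these ranks are the same for $P$ and $P^{-1}$. If $2\rho\le\mathcal N$, use (9) with $J=2\rho$, together with (2) and (7). Otherwise the right-hand side is bounded. ∎

The SIF preconditioner has hierarchically semiseparable (HSS) rank at most $2r$. When $w\le\xi$, Theorem 2.1 and Corollary 3.1 show that it is optimal up to a constant among SPD preconditioners of that HSS rank on the same tree. With $\rho=rl$, the corollary also covers SPD approximate inverses built from one rank-$r$ correction per node, as in [5].

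### 3.2. A preconditioner that attains the bound

SIF spends the rank at every level on the same $r$ modes. The format $\mathcal H_r$ allows different levels to serve different modes. A single level can serve a mode because the Laplacian of a complete bipartite graph has an off-diagonal block of rank one.

**Theorem 3.2.** *In the balanced setting, there is $P\in\mathcal H_r$ with the same leaf blocks as $A$ such that, as $L\to\infty$,*

$$
\kappa(A,P)\le(c_d+o(1))\frac{\xi^2}{wL^\alpha}.
$$

*Proof.* Fix $0<b<1+1/\alpha$ and let $L$ be large. Put

$$
k=\lceil\log_2L\rceil,\qquad m=2^k,\qquad t_0=5k,\qquad t_1=\lfloor\log_2(\xi/w)\rfloor-3k,
$$

$$
r_0=\lfloor r/L\rfloor,\qquad \rho=(r-r_0)(t_1-t_0+1),\qquad J=\lfloor b\rho\rfloor.
$$

Then $J\sim brL\to\infty$ and $J/\mathcal N\lesssim L/\xi^{d-1}\to0$, so (3) applies. Call the nodes of height $t_1$ *segments* and those of height $t_1+k$ *groups*. A group contains $m$ segments and $H=2^{t_1+k}w\le\xi/L^2$ slices.

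*Allocation of the ranks.* Let $n_j=\lceil m(1-\mu_j/\mu_J)\rceil$ for $r_0<j\le J$, and let $n_j=0$ for $j>J$. By (3), for large $L$,

$$
\frac1m\sum_{j>r_0}n_j\le J\Big(1-\frac{\bar\mu_J}{\mu_J}+\frac1m\Big)=\Big(\frac{b\alpha}{\alpha+1}+o(1)\Big)\rho\le\rho.
$$

In each group, list every mode $j>r_0$ consecutively $n_j$ times, and deal the list cyclically to the $m$ segments. Each segment receives at most $\rho$ modes. It receives none twice, since $n_j\le m$.

Within a segment, give each received mode a height in $[t_0,t_1]$, using each height at most $r-r_0$ times. Call the mode *active* at all nodes of that height in the segment. Then at most $r-r_0$ modes are active at any node, and the nodes at which a given mode is active are disjoint.

*Definition of $P$.* For a node $\mathbf p$ of height $t\ge2$, let $\mathcal C_{\mathbf p}'$ and $\mathcal C_{\mathbf p}''$ be the sets of cuts interior to its two children. Each has $\nu_{\mathbf p}=2^{t-1}-1$ elements. Write $z_c=v_c+v_{c+1}$.

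Let $P=\sum_jP_j\otimes q_jq_j^T$, where $P_j=A_{\mu_j}$ for $j\le r_0$. For $j>r_0$, define the symmetric matrix $P_j$ by

$$
v^TP_jv=v^TD_{\mu_j}v-\sum_{\mathbf p:\ j\text{ active}}\frac1{\nu_{\mathbf p}}\Big(\sum_{c\in\mathcal C'_{\mathbf p}}z_c\Big)\Big(\sum_{c\in\mathcal C''_{\mathbf p}}z_c\Big).\tag{10}
$$

Each product changes only the block between the children of $\mathbf p$, and it does so by rank one. Thus $P$ has the leaf blocks of $A$, and its sibling blocks have rank at most $r_0+(r-r_0)=r$.

*Lower spectral bound.* Fix $j>r_0$. Call a cut *free* if it occurs in none of the sums in (10). Since $4v_cv_{c+1}=z_c^2-(v_{c+1}-v_c)^2$,

$$
2v^TP_jv=\Big(2v^TA_{\mu_j}v-\sum_{c\in\mathcal C}(v_{c+1}-v_c)^2\Big)+\sum_{c\text{ free}}z_c^2+\sum_{\mathbf p:\ j\text{ active}}\frac1{\nu_{\mathbf p}}\sum_{c\in\mathcal C'_{\mathbf p},\,c'\in\mathcal C''_{\mathbf p}}(z_c-z_{c'})^2.\tag{11}
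$$

The first term lies between $v^TA_{\mu_j}v$ and $2v^TA_{\mu_j}v$. Hence $A\preceq2P$, and $P\in\mathcal H_r$.

*Upper spectral bound.* In the last term of (11), $(z_c-z_{c'})^2\le4HE_{\mathbf p}(v)$ and $\nu_{\mathbf p}\le H/w$. The active nodes are disjoint, so this term is at most $4(H^2/w)E(v)$.

For the middle term, use $z_c^2\le2v_c^2+2v_{c+1}^2$ and count the leaf ends adjacent to free cuts. Each leaf has two ends, counted separately even if $w=1$. In one group, the segments that did not receive mode $j$ contain $2(1-n_j/m)H/w$ ends. There are at most $2^{-t_0}H/w$ active nodes, and each contains at most four ends adjacent to free cuts. The total is therefore at most $2p_jH/w$, where

$$
p_j=\min\{1,\ \mu_j/\mu_J+2^{1-t_0}\}.
$$

Since $j>r/L$, (2) gives $\mu_j/\mu_J\gtrsim L^{-4}$, while $2^{-t_0}\le L^{-5}$. Thus $p_j\le(1+o(1))\mu_j/\mu_J$, uniformly in $j$. Applying (6) on each group with $\epsilon=1/L$ gives

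$$
\sum_{c\text{ free}}z_c^2\le\frac{4+o(1)}{w\mu_J}\,\mu_j\|v\|^2+4(1+L)\frac{H^2}{w}E(v).
$$

Now

$$
\frac4{w\mu_J}\sim\frac{4}{a_db^\alpha}\frac{\xi^2}{wL^\alpha}\to\infty,\qquad \frac{LH^2}{w}\le\frac{\xi^2}{wL^3}=o\Big(\frac{\xi^2}{wL^\alpha}\Big).
$$

It follows that $A\preceq2P\preceq\frac{4+o(1)}{w\mu_J}A$. Since $b$ can be taken arbitrarily close to $1+1/\alpha$, the result follows. ∎

### 3.3. The optimal condition number

**Theorem 3.3.** *For the 2D and 3D model problems in the balanced setting,*

$$
\kappa_{\rm opt}\asymp\xi+\frac{\xi^2}{wL^\alpha},\qquad \frac{\kappa_{\rm SIF}}{\kappa_{\rm opt}}\asymp L^\alpha.\tag{12}
$$

*As $L\to\infty$,*

$$
\kappa_{\rm opt}=(c_d+o(1))\frac{\xi^2}{wL^\alpha}.\tag{13}
$$

*The same statements hold if the leaf blocks of $P$ are required to equal those of $A$.*

*Proof.* Let $P\in\mathcal H_r$ and let $L$ be large. Restrict $A$ and $P$ to a node of height $t=\lfloor\log_2(\xi/w)\rfloor$. Passing to principal submatrices cannot increase $\kappa(A,P)$. The restricted $A$ is a model matrix with $M=2^tw\in(\xi/2,\xi]$ slices. Each off-diagonal leaf block row of the restricted $P$ meets $t$ sibling blocks, so its rank is at most $\rho=rt$.

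Take $J=\lceil(1+1/\alpha)\rho\rceil$. As before, (3) applies. We have

$$
1-\frac\rho J\sim\frac1{\alpha+1},\qquad \bar\mu_J\sim\frac{a_d(1+1/\alpha)^\alpha L^\alpha}{(\alpha+1)\xi^2},\qquad \omega_M\lesssim\xi^{-2}=o(\bar\mu_J).
$$

Then (9) and (7) give $\kappa(A,P)\ge(c_d-o(1))\xi^2/(wL^\alpha)$. Together with Theorem 3.2, this proves (13). With Theorem 2.1, it also proves (12) for $L\ge L_0$, where $L_0$ is an absolute constant.

Next, $\kappa_{\rm opt}\gtrsim\xi$ for all parameters. If $2r\le\mathcal N$, apply (9) and (8) to the top-level partition into two blocks, with $\rho=r$ and $J=2r$. Otherwise $\xi<2$. For $L\le L_0$, we thus have $\xi\lesssim\kappa_{\rm opt}\le\kappa_{\rm SIF}\lesssim\xi$, which completes (12). Both upper bounds use preconditioners with exact leaf blocks. ∎

Table I collects the leading terms.

*Table I. Condition numbers in the balanced setting as $L\to\infty$. The SIF row also assumes $r\to\infty$.*

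| | 2D | 3D |
|---|---|---|
| Multilevel SIF | $\dfrac{4}{\pi^2}\dfrac{N^2}{wr^2}$ | $\dfrac1\pi\dfrac{N^2}{wr}$ |
| Optimum over $\mathcal H_r$ | $\dfrac{16}{9\pi^2}\dfrac{N^2}{wr^2L^2}$ | $\dfrac1{2\pi}\dfrac{N^2}{wrL}$ |

**Remark 3.** Theorem 3.3 limits the improvement proposed in [11]. No scaling or compression rule whose output lies in $\mathcal H_r$ can gain more than a factor of order $L^\alpha$ over SIF on these partitions. The order of $\kappa_{\rm opt}$ is unchanged if $A$ is replaced by a uniformly spectrally equivalent matrix, such as a diffusion matrix with bounded coefficient contrast. The construction in Theorem 3.2 serves to prove sharpness, and we make no claim for it at practical mesh sizes.

## 4. BREAKDOWN OF MULTILEVEL SIF PRECONDITIONING FOR THE 2D MODEL PROBLEM

We now keep the 2D model matrix and its natural ordering, but allow the partition to split mesh lines. Let $N=2n$ and fix an odd rank $r=2q-1$. In this section, $o(1)$ denotes a term whose norm tends to zero as $n\to\infty$.

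Call a node of height $t\ge1$ *shifted* if its index set begins after an odd multiple of $n$ indices and its subtree is complete with $3n$ indices in every leaf. For $t\ge2$, both children of a shifted node are shifted.

Number the half-lines of such a node consecutively as $1,\dots,3\cdot2^t$. Order each half-line from the boundary toward the middle of the line. This permutes indices only within leaves, so it does not affect SIF. The diagonal block of the node becomes

$$
A_t=\hat A_t\otimes I_n+I\otimes\Delta-Z\otimes e_ne_n^T.\tag{14}
$$

Here $\Delta=\operatorname{tridiag}(-1,2,-1)$ has order $n$, and $\hat A_t$ is the Toeplitz matrix with stencil $(-1,0,2,0,-1)$. The matrix $Z$ has ones in positions $(2i,2i+1)$ and $(2i+1,2i)$ and zeros elsewhere.

Let $\phi_j$ be the unit eigenvector of $\Delta$ proportional to $\big(\sin\frac{j\pi y}{n+1}\big)_{y=1}^n$. For fixed $j$,

$$
\Delta\phi_j=o(1),\qquad e_n^T\phi_j=o(1).\tag{15}
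$$

Thus $A_t$ acts on vectors $a\otimes\phi_j$ as $\hat A_t$ acts on $a$, up to $o(1)$.

With whole lines, SIF replaces an identity block by an orthogonal projector. Here it will produce the oblique projectors

$$
F(x)=\frac{Rxx^T}{x^TRx},\qquad R=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad x_1,x_2>0.
$$

They have positive entries and satisfy

$$
\mathbf 1^TF(x)\mathbf 1=\frac{(x_1+x_2)^2}{2x_1x_2}\ge2=\mathbf 1^TI_2\mathbf 1.\tag{16}
$$

Truncation therefore strengthens the coupling of the constant vector, and this excess accumulates over the cuts.

### 4.1. Compression at the bottom level

Let $\hat P_1$ be obtained from $\hat A_1$ by replacing the block $-I_2$ in rows $2,3$ and columns $4,5$ by $-F\big((\sqrt3,2)^T\big)$, and symmetrically. Let $D_t$ be the block diagonal matrix of the leaf blocks of $A_t$, and put

$$
\Psi=I\otimes\Big(I_n-\sum_{j\le q}\phi_j\phi_j^T\Big).
$$

For matrices $\hat P_t$ independent of $n$, we will show that the SIF approximation of $A_t$ has the form

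$$
\tilde A_t=\sum_{j<q}\hat A_t\otimes\phi_j\phi_j^T+\hat P_t\otimes\phi_q\phi_q^T+\Psi D_t\Psi+o(1).\tag{17}
$$

**Lemma 4.1.** *For large $n$, the rank-$r$ truncation at a shifted node of height $1$ is unique, and (17) holds for $t=1$.*

*Proof.* Reverse the order of the half-lines in the second leaf. Then the off-diagonal block is $-X\otimes I_n$, and both leaf blocks equal

$$
D_0=\hat D\otimes I_n+I_3\otimes\Delta_0+W\otimes e_ne_n^T,\tag{18}
$$

where

$$
\hat D=\begin{pmatrix}2&0&-1\\0&2&0\\-1&0&2\end{pmatrix},\qquad X=\begin{pmatrix}0&0&0\\0&0&1\\0&1&0\end{pmatrix},\qquad W=I_3-X,
$$

and $\Delta_\gamma=\Delta+(\gamma-1)e_ne_n^T$. Note that $\Delta_0$ is SPD and $0\preceq W\preceq2I$. SIF keeps the $r$ eigenvalues of largest modulus of the pencil $(X\otimes I_n,D_0)$.

We locate them through the inertia of $D_0\mp\theta X\otimes I_n$ for $\theta\in[\sqrt3,2]$. Put $\eta=\sqrt{1+\theta^2}$. The matrix $\hat D\mp\theta X$ has eigenvalues $2-\eta$, $2$, and $2+\eta$. The first has the unit eigenvector

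$$
p_\pm=\frac{(1,\pm\theta,\eta)^T}{\sqrt2\,\eta}.
$$

Write $u=p_\pm\otimes f+u'$ with $u'\in p_\pm^\perp\otimes\mathbb R^n$. Let $a'\in\mathbb R^3$ collect the last entries of the three half-lines of $u'$. Then

$$
u^T(D_0\mp\theta X\otimes I_n)u=f^T\big(\Delta_0-(\eta-2)I\big)f+Q(u')+\|W^{1/2}(f_np_\pm+a')\|^2,
$$

where $Q$ is a quadratic form with $Q(u')\ge2\|u'\|^2\ge\|W^{1/2}a'\|^2$. The minimum of the last two terms over $u'$ has the form $\gamma_\pm f_n^2$, with

$$
\tfrac12\,p_\pm^TWp_\pm\le\gamma_\pm\le p_\pm^TWp_\pm=1\mp\theta/\eta.
$$

The minimizer satisfies $\|u'\|\le|f_n|$. The Schur complement is therefore $\Delta_{\gamma_\pm}-(\eta-2)I$, where, for all $n$ and all these $\theta$,

$$
0.05\le\gamma_+\le0.14,\qquad 0.9\le\gamma_-\le1.9.\tag{19}
$$

Let $\lambda_j(\gamma)$ be the $j$th smallest eigenvalue of $\Delta_\gamma$. These matrices are unreduced tridiagonal and differ only in the last diagonal entry. Hence

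$$
\lambda_j(\gamma)<\lambda_j(\gamma')<\lambda_{j+1}(\gamma)\qquad\text{for }\gamma<\gamma'.\tag{20}
$$

Fix $j$ and let $\gamma\ge0.05$. Comparison with $\gamma=0$ shows that the $j$th eigenvector is $(\sin\zeta y)_{y=1}^n$ with

$$
\frac{(2j-1)\pi}{2n+1}<\zeta<\frac{(2j+1)\pi}{2n+1}.
$$

The last row of the eigenvalue equation reads $\sin\zeta(n+1)=(1-\gamma)\sin\zeta n$, so $\gamma|\sin\zeta n|\le\zeta$. Thus $\zeta n\to j\pi$, the normalized eigenvector is $\phi_j+o(1)$, and $\lambda_j(\gamma)\to0$, uniformly in $\gamma$.

The Schur complements are positive definite at $\theta=\sqrt3$. For large $n$, they have at least $q$ negative eigenvalues at $\theta=2$. For $j\le q$, the $j$th largest eigenvalue of $(\pm X\otimes I_n,D_0)$ is therefore $1/\theta_j^\pm$, where $\theta_j^\pm\in(\sqrt3,2)$ and

$$
\eta-2=\lambda_j(\gamma_\pm)\qquad\text{at }\theta=\theta_j^\pm.
$$

By (19) and (20),

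$$
\theta_1^+<\theta_1^-<\theta_2^+<\dots<\theta_q^+<\theta_q^-,
$$

and all these numbers tend to $\sqrt3$. The corresponding eigenvectors, suitably scaled, are $(1,\pm\sqrt3,2)^T\otimes\phi_j+o(1)$.

Since $r=2q-1$, the truncation is unique. It keeps both signs for $j<q$ and only the plus sign for $j=q$. The vectors $(1,\pm\sqrt3,2)^T$ are the eigenvectors of $(X,\hat D)$ for its only nonzero eigenvalues $\pm1/\sqrt3$. Keeping both reproduces $X$. Keeping only $p=(1,\sqrt3,2)^T$ gives $Xpp^TX/(p^TXp)$, which is the coupling in $\hat P_1$ once the reversal is undone. With (15), this proves (17) for $t=1$. ∎

### 4.2. A reduced multilevel problem

The matrix $\hat P_1$ is SPD, since its scaled off-diagonal block has norm $1/\sqrt3$. As long as $\hat P_t$ is SPD, define $\hat P_{t+1}$ by the step (1) with rank one, both children equal to $\hat P_t$, and the off-diagonal block of $\hat A_{t+1}$.

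**Lemma 4.2.** *In each of these steps, the scaled block has two nonzero singular values, one above $0.73$ and one below $0.725$. Whenever $\hat P_t$ is defined, it is irreducible, has nonpositive off-diagonal entries, and satisfies*

$$
\mathbf 1^T\hat P_t\mathbf 1\le4-2^t/100.\tag{21}
$$

*Proof.* Suppose $\hat P_t$ is SPD and invariant under reversal of its indices, as $\hat P_1$ is. Let $G_t$ be the trailing $2\times2$ block of $\hat P_t^{-1}$. The leading block is then $RG_tR$. The two children are coupled by a corner block $-I_2$, so the nonzero singular values of the scaled block are the moduli of the eigenvalues of $G_tR$.

The last leaf of $\hat P_t$ is coupled to the rest only along $(\sqrt3,2,0)^T$. The matrix $\hat D^{-1}$ maps this vector to a multiple of $p'=(2,\sqrt3,1)^T$. By the Sherman–Morrison formula,

$$
G_t=\operatorname{diag}\Big(\frac12,\frac23\Big)+\tau_t\begin{pmatrix}3&\sqrt3\\\sqrt3&1\end{pmatrix}
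$$

for a scalar $\tau_t$. With $\sigma^2=1/3$ and $p'^T\hat Dp'=12$, we get $\tau_1=\frac{\sigma^2}{1-\sigma^2}\cdot\frac1{12}=\frac1{24}$. Since $\hat P_1$ is a trailing principal submatrix of $\hat P_t$, we have $G_t\succeq G_1$ and $\tau_t\ge1/24$.

The characteristic polynomial of $G_tR$ is

$$
\chi(\lambda)=\lambda^2-\tfrac13-\tau_t\big(2\sqrt3\,\lambda+\tfrac52\big).
$$

For $\tau_t\ge1/24$, it satisfies $\chi(0.73)<0$, $\chi(0)<0$, and $\chi(-0.725)>0$. This proves the bounds on the singular values.

The retained eigenvalue is the positive one, and its eigenvector $x$ is positive because $G_tR$ has positive entries. Using $G_tRx=\lambda x$ in (1) shows that the corner block $-I_2$ is replaced by $-F(x)$. This preserves the reversal symmetry, the sign pattern, and irreducibility.

Finally, $\mathbf 1^T\hat A_t\mathbf 1=4$. By (16), no replacement of $-I_2$ by $-F(x)$ increases this sum. At each of the $2^{t-1}$ bottom-level cuts,

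$$
\mathbf 1^TF(x)\mathbf 1=1+\frac7{4\sqrt3}>2.01,
$$

and the block occurs twice by symmetry. This gives (21). ∎

### 4.3. Loss of positive definiteness

**Theorem 4.1.** *For every odd $r$, there is $N_0(r)$ with the following property. Let $A$ be the naturally ordered 5-point Laplacian on an $N\times M$ mesh with $N\ge N_0(r)$ even. If the partition tree contains a shifted node of height $9$, then multilevel SIF with rank $r$ breaks down at that node or at one of its descendants.*

*Proof.* Let $B$ be the block between the children of a shifted node of height $t+1$, where $1\le t\le8$. We first show that

$$
2|u^TBu'|\le0.7\,\big(u^TD_tu+u'^TD_tu'\big).\tag{22}
$$

Let $f$ be the half-line of $u$ nearest the cut, and let $g$ be the next one. Define $f',g'$ likewise for $u'$. By (14),

$$
-u^TBu'=g^Tf'+f^Tg'+f_nf_n'.
$$

For $a\in\mathbb R^3$, we have $a^T\hat Da\ge\frac32a_1^2+2a_2^2$ and $a^TWa\ge a_1^2$. Thus (18) gives

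$$
u^TD_tu\ge\tfrac32\|f\|^2+2\|g\|^2+f_n^2,
$$

and similarly for $u'$. Now use $2|g^Tf'|\le\frac75\|g\|^2+\frac57\|f'\|^2$, the analogous bound for $f^Tg'$, and $2|f_nf_n'|\le f_n^2+f_n'^2$. Since $f_n^2\le0.7f_n^2+0.3\|f\|^2$ and $\frac57+0.3<0.7\cdot\frac32$, (22) follows.

Suppose (17) holds for $t$ and $\hat P_t$ is SPD. Since $D_t\succeq I$, the matrix $\tilde A_t$ is SPD with a uniformly bounded inverse for large $n$. By (15) and (17), the scaled block $\tilde A_t^{-1/2}B\tilde A_t^{-1/2}$ is, up to $o(1)$, an orthogonal direct sum of the following parts.

- For each $j<q$, there is the exact scaled block of $\hat A_{t+1}$. Each child consists of two 1D Laplacians of order $m=3\cdot2^{t-1}$. The only nonzero singular value is thus $m/(m+1)\ge3/4$, with multiplicity two.
- For $j=q$, there is the scaled block in Lemma 4.2.
- On the range of $\Psi$, there is a block of norm at most $0.7$, by (22).

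Exactly $2(q-1)+1=r$ singular values of this direct sum exceed $0.73$, and all others are below $0.725$. Because this gap is independent of $n$, the truncation is unique for large $n$, and an $o(1)$ perturbation changes it by $o(1)$. Hence (17) holds for $t+1$.

By (21), there is a first $t\le9$ for which $\hat P_t$ is not SPD. Lemma 4.1 and the induction above give (17) for this $t$. If $\hat P_t$ has a negative eigenvalue, then so does $\tilde A_t$ for large $n$, and the scheme breaks down.

Otherwise, $\hat P_t$ is singular and positive semidefinite, and $t\le8$ by (21). By Lemma 4.2 and the Perron–Frobenius theorem, it has a positive null vector $a$. For $u=a\otimes\phi_q$, we have $u^T\tilde A_tu=o(1)$, while $u^TBu$ tends to a negative constant. For large $n$, either $\tilde A_t$ is not SPD or the scaled block at height $t+1$ has norm greater than $1$. In both cases the scheme breaks down. ∎

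**Corollary 4.1.** *Let $r$ be odd and let $N\ge N_0(r)$ be even. The $l$-level SIF scheme with rank $r$ breaks down on the 5-point Laplacian in each of the following cases.*

1. *The mesh is $N\times M$ with $M=3\cdot2^{l-1}+1$ and $2^l>512N$. The partition is obtained by repeated halving, with a set of $S$ indices split into its first $\lfloor S/2\rfloor$ and its last $\lceil S/2\rceil$ indices.*
2. *The mesh is $N\times N$ with $N=3\cdot2^{l-1}$ and $l\ge11$, and the tree is complete. The first leaf has one line, the last has two, and all others have one and a half.*

*Proof.* In the first case, the second child of the root begins after $nM$ indices, and $M$ is odd. Its leftmost descendant of height $9$ has

$$
\big\lfloor(3n\,2^{l-1}+n)/2^{l-10}\big\rfloor=3n\,2^9
$$

indices, so it is shifted. In the second case, the second node of height $9$ begins after $(3\cdot2^9-1)n$ indices and does not contain the last leaf, so it is shifted. ∎

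**Remark 4.** The proof does not give a value for $N_0(r)$. Oddness of $r$ is used to make the bottom-level truncation separate two nearly equal singular values. Even ranks and the 3D problem are not covered.

## 5. CONCLUSIONS

For the 2D and 3D model problems on balanced partitions into whole slices, we have determined the best condition number available to SPD preconditioners with sibling rank $r$. The result holds up to constants for all parameters, and with the sharp constant as the effective depth $L$ grows. Multilevel SIF can be improved by a factor of order $L^2$ in 2D and $L$ in 3D, and by no more. The gain comes from assigning different modes to different levels. Larger gains require a change of partition, rank, or format.

The unconditional robustness proved in [11] also depends on the partition. When mesh lines are split, SIF with any fixed odd rank can break down on the 2D model matrix itself. It remains open to characterize the partitions for which it is robust.

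## REFERENCES

1. Agullo E, Darve E, Giraud L, Harness Y. Low-rank factorizations in data sparse hierarchical algorithms for preconditioning symmetric positive definite matrices. *SIAM J. Matrix Anal. Appl.* 2018; 39:1701–1725.
2. Eisenstat SC, Lewis JW, Schultz MH. Optimal block diagonal scaling of block 2-cyclic matrices. *Linear Algebra Appl.* 1982; 44:181–186.
3. Falgout RD, Vassilevski PS, Zikatanov LT. On two-grid convergence estimates. *Numer. Linear Algebra Appl.* 2005; 12:471–494.
4. Forsythe GE, Straus EG. On best conditioned matrices. *Proc. Amer. Math. Soc.* 1955; 6:340–345.
5. Li R, Saad Y. Divide and conquer low-rank preconditioners for symmetric matrices. *SIAM J. Sci. Comput.* 2013; 35:A2069–A2095.
6. McNaughton R. Scheduling with deadlines and loss functions. *Management Sci.* 1959; 6:1–12.
7. Nicolaides RA. Deflation of conjugate gradients with applications to boundary value problems. *SIAM J. Numer. Anal.* 1987; 24:355–365.
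8. Xia J. Robust and effective eSIF preconditioning for general SPD matrices. arXiv:2007.03729, 2020.
9. Xia J, Gu M. Robust approximate Cholesky factorization of rank-structured symmetric positive definite matrices. *SIAM J. Matrix Anal. Appl.* 2010; 31:2899–2920.
10. Xia J, Xin Z. Effective and robust preconditioning of general SPD matrices via structured incomplete factorization. *SIAM J. Matrix Anal. Appl.* 2017; 38:1298–1322.
11. Xin Z, Xia J, Cauley S, Balakrishnan V. Effectiveness and robustness revisited for a preconditioning technique based on structured incomplete factorization. *Numer. Linear Algebra Appl.* 2020; 27:e2294. Statement and formula numbers refer to the preprint version.
12. Xing X, Chow E. Preserving positive definiteness in hierarchically semiseparable matrix approximations. *SIAM J. Matrix Anal. Appl.* 2018; 39:829–855.
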